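# Finite-memory hybrid path-lifting and sharp noise thresholds for the Equivalence of Stability in MRP-based control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback law written in modified Rodrigues parameters (MRP) needs a mechanism that converts each measured rotation into one of its two MRP triplets. Martins, Cardeira and Oliveira proved that, without measurement noise, a mechanism storing a unit quaternion and a sign transfers asymptotic and exponential stability between the MRP space and $\mathrm{SO}(3)$. This paper determines how much memory such a transfer requires at a given noise level. The mechanisms considered have $N$ discrete modes, read only the measured rotation, and return an exact MRP of it inside the hysteresis ball. The noise is bounded and piecewise continuous.

For each $N$ there is a threshold $\eta_N$. Below it, one mechanism makes input-to-state stability in the two spaces equivalent for every hybrid controller and every closed target over the hysteresis ball. This holds from every initial memory and with the same exponential rate in ordinary time. At each level strictly between $\eta_N$ and $90^\circ$, some controller is input-to-state stable in the MRP space, yet can be driven to infinity by bounded inputs when paired with any $N$-mode mechanism. The threshold is zero for $N\le3$. For $N=4$ it solves an explicit equation and is about $27.4^\circ$ for narrow hysteresis. For fixed hysteresis it approaches $90^\circ$ at the rate $N^{-1/3}$. Within this class, two bits are therefore necessary and sufficient for a robust equivalence.

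## I. Introduction

### A. Background and Motivation

No continuous state feedback globally stabilizes an attitude on $\mathrm{SO}(3)$ [2]. One remedy is to design the controller in MRP coordinates and to switch to the shadow triplet when the norm reaches $1+\delta$, where $\delta>0$ is a hysteresis width. Near half-turns, both triplets of a rotation have norm below $1+\delta$. A sensor that reports only the rotation does not say which one the controller is using, so an implementation must remember it.

A stability proof in MRP coordinates thus applies to the vehicle only after a path-lifting mechanism has been inserted and shown to preserve stability. This paper asks how small the memory of that mechanism can be, and how much measurement noise the resulting equivalence withstands.

### B. Related Work

Mayhew, Sanfelice and Teel [3] introduced hybrid path-lifting for quaternions and proved an equivalence of asymptotic stability. They also showed that small noise can trap loops that use a memoryless selection.

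Martins, Cardeira and Oliveira [1] extended the construction to the MRP, with a memory in $\mathbb S^3\times\{-1,1\}$. Their Theorems 1 and 2, the results improved here, give the equivalence of asymptotic and of exponential stability. They concern noise-free loops whose controller state does not jump, and they exclude initial memories orthogonal to the quaternions of the attitude. The exponential result assumes that the MRP and the angular velocity vanish on the target, and the proof of its converse halves the decay rate. Robustness is obtained from well-posedness, with no explicit noise level. The same mechanism is used in the recent work [4].

The number four has static precedents. Xiang and Li [5, Theorems 5 and 6] used the Borsuk–Ulam theorem to show that three continuous maps cannot jointly supply a correct quaternion for every rotation, whereas four can. Their selection is memoryless, so it does not follow the sign of a path. Hadwiger [6] showed that the tetrahedral division of a three-dimensional ball into four parts minimizes the largest diameter. That is the limiting case $\delta\to0$ of the four-set covering problem solved below.

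The strategy of matching solutions after deleting memory updates comes from [3] and [1]. The idea of trapping a loop by noise is taken from [3].

### C. Contributions

The results concern finite-mode mechanisms that read only the measured rotation and output an exact MRP of norm at most $1+\delta$ (Definition 2). The noise is piecewise continuous.

1. **A stronger equivalence.** At any noise level below a geometric constant $\eta_N$, a new $N$-mode mechanism makes input-to-state stability (ISS) in the two spaces equivalent (Theorem 1). This holds for all hybrid controllers, all closed targets over the hysteresis ball, and all initial memories. Exponential rates in ordinary time are preserved in both directions.
2. **The noise-free equivalences.** The same mechanism has both equivalence properties of [1]. The exponential one, in hybrid time and on bounded sets of initial states, extends to arbitrary compact targets over the ball. No rate is lost in either direction when the angular velocity vanishes on the target.
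3. **A matching converse.** If $\eta_N<\eta<\pi/2$, no $N$-mode mechanism transfers ISS at level $\eta$ for all controllers (Theorem 2).
4. **The thresholds.** They vanish for $N\le3$, the value $\eta_4$ is found exactly for every $\delta$, and $\pi/2-\eta_N$ has order $N^{-1/3}$ for fixed $\delta$ (Lemma 1).
5. **Four modes against three for a standard law.** With four modes, the regulation form of the controller in [1] is exponentially ISS below an explicit noise level (Theorem 3). With any three, arbitrarily small vanishing noise can make the body converge to a wrong attitude (Theorem 4).

The lower bounds concern the extraction of the MRP. They do not restrict controllers designed directly on $\mathrm{SO}(3)$, such as those of [7].

### D. Organization

Section II fixes the notation. Section III defines and evaluates the thresholds. Section IV constructs the algorithm. Section V states the equivalence and its converse. Section VI treats proportional-derivative control, and Section VII concludes. The proofs are in the appendices.

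## II. Notation and Preliminaries

Let $d$ be the geodesic distance on $\mathbb S^3$, $\otimes$ the quaternion product, and $\mathbf 1=(1,0,0,0)$. Multiplication by a unit quaternion is an isometry. The covering map is $\mathcal R:\mathbb S^3\to\mathrm{SO}(3)$, and $\mathcal Q$ is its two-valued inverse. The rotation angle of $R^\top R'$ is written $\angle(R,R')$, so that

$$\angle(\mathcal R(p),\mathcal R(p'))=2\min\{d(p,p'),d(p,-p')\}.\tag{1}$$

The rigid body, with symmetric positive definite inertia $J$, obeys

$$\dot R=R[\omega]_\times,\qquad J\dot\omega=[J\omega]_\times\omega+\tau.\tag{2}$$

A continuous lift $q$ of $R$ satisfies $\dot q=\frac12q\otimes(0,\omega)$ and has speed $\|\omega\|/2$.

Write $p=(\sin\ell,\,u\cos\ell)$, with *latitude* $\ell(p)\in[-\pi/2,\pi/2]$ and, away from the poles, *axis* $u\in\mathbb S^2$. The MRP of $p$ is $\vartheta(p)=u\tan(\pi/4-\ell/2)$, and its shadow is $\vartheta(-p)$. The MRP kinematics are $\dot\vartheta=T(\vartheta)\omega$, where $T$ is polynomial and $4\vartheta^\top T(\vartheta)=(1+\|\vartheta\|^2)\vartheta^\top$ [8].

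The map $\vartheta$ is a diffeomorphism onto $\mathbb R^3\cup\{\infty\}$ [1, Section III], so $\mathbb S^3$ will serve as the MRP space. On bounded MRP balls, $d$ is equivalent to the Euclidean distance.

Fix $\delta>0$, put $\gamma:=2\arctan(1+\delta)-\pi/2\in(0,\pi/2)$, and define

$$K:=\{p:\ell(p)\ge-\gamma\},\qquad B:=\{p:|\ell(p)|\le\gamma\}.\tag{3}$$

The cap $K$ is the hysteresis ball $\|\vartheta\|\le1+\delta$. The band $B=K\cap(-K)$ is where both triplets are admissible.

Two topological facts are used [9, Proposition 2B.6 and Corollary 2B.7]. A continuous odd map $\mathbb S^m\to\mathbb S^m$ has odd degree. A continuous map $\mathbb S^m\to\mathbb R^m$ takes equal values at some antipodal pair (Borsuk–Ulam).

Hybrid time domains and maximal and complete solutions are as in [10]. Inputs are functions of ordinary time; see [11] for a discussion of such solution concepts. Here, flow conditions must hold for almost all times of each flow interval, and a jump at time $t$ uses the input at $t$.

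There are two inputs. The *disturbance* $w$ is measurable and bounded. The *noise* $n:\mathbb R_{\ge0}\to\mathbb S^3$ is right-continuous, has left limits, and has finitely many discontinuities on bounded intervals. The sensor delivers the *reading* $Y=R\,\mathcal R(n)$. The *noise level* $|n|_\infty:=2\sup_t d(n(t),\mathbf 1)$ bounds $\angle(R,Y)$.

**Definition 1.** Let $|x|$ be the distance from the state $x$ to a closed set $\mathcal A$. The set is *ISS at level $\eta$* if there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$ such that every solution with $|n|_\infty\le\eta$ satisfies

$$|x(t,j)|\le\beta(|x(0,0)|,t)+\alpha(|n|_\infty+\|w\|_\infty).\tag{4}$$

It is *exponentially ISS with rate $\lambda>0$* if $\alpha$ is linear and $\beta(c,t)=\kappa ce^{-\lambda t}$ with $\kappa\ge1$.

The remaining notions refer to $n\equiv\mathbf 1$, $w\equiv0$ and compact $\mathcal A$. The *basin* consists of the initial states from which all solutions are bounded and all complete ones converge to $\mathcal A$. The set is *asymptotically stable* if it is Lyapunov stable and its basin is a neighborhood of it. It is *exponentially stable on $\Omega$ with rate $\lambda>0$* if, for some $\kappa\ge1$, all solutions from $\Omega$ satisfy $|x(t,j)|\le\kappa e^{-\lambda(t+j)}|x(0,0)|$.

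## III. Properties of the Covers of the MRP Ball

A mode of a finite memory can record a region of $K$ that contains the current quaternion. The region is useful if it still distinguishes $p$ from $-p$, for $p\in B$, after the noise has moved the reading.

For a cover $\mathcal V=(V_1,\dots,V_N)$ of $K$ by nonempty closed subsets, with repetitions allowed, define

$$\operatorname{sep}(\mathcal V):=\min_s\,\min_{p\in B}\,\max\{d(p,V_s),d(-p,V_s)\},\qquad\eta_N:=\sup_{\mathcal V}\operatorname{sep}(\mathcal V).\tag{5}$$

Let $\Sigma_1,\dots,\Sigma_4\subset\mathbb S^2$ be the radial projections of the faces of an inscribed regular tetrahedron. In the *tetrahedral cover*, $V_s$ consists of $\mathbf 1$ and the points of $K$ with axis in $\Sigma_s$.

**Lemma 1.** *For every $\delta>0$ the following hold.*

1. *$\eta_1=\eta_2=\eta_3=0$.*
2. *$\eta_4$ is the unique root in $(0,\pi/2-\gamma)$ of*
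$$\arcsin\frac{\sin\eta}{\cos\gamma}+2\arcsin\frac{\sin(\eta/2)}{\cos\gamma}=\arccos\frac1{\sqrt3},\tag{6}$$
*and the tetrahedral cover attains it.*
3. *There are absolute constants $c_1,c_2>0$ such that $c_1N^{-1/3}\sin\gamma\le\pi/2-\eta_N\le c_2N^{-1/3}$ for all $N$.*

*Proof.* See Appendix I. ∎

As $\delta\to0$, $\eta_4$ tends to $\frac12\arccos(1/\sqrt3)\approx27.37^\circ$. It is about $27.36^\circ$ for the value $\delta=0.02$ used in [1], and about $26.4^\circ$ for $\delta=0.3$.

## IV. Finite-Memory Path-Lifting Algorithm for MRP Extraction

The lower bounds apply to the following class, on which no regularity is imposed.

**Definition 2.** An *$N$-mode lifter* has a state $s\in\{1,\dots,N\}$ that is constant during flows. Each mode has a flow set $C_s\subset\mathrm{SO}(3)$, an output map $P_s:C_s\to K$ with $\mathcal R(P_s(Y))=Y$, and a jump map $G_s:\mathrm{SO}(3)\rightrightarrows\{1,\dots,N\}$. The lifter may flow when $Y\in C_s$, and it then delivers the MRP $y=\vartheta(P_s(Y))$. It may jump to any $s'\in G_s(Y)$. For every $s$ and every fixed $Y$, some finite, possibly empty, sequence of jumps must lead to a mode $s'$ with $Y\in C_{s'}$.

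To construct a lifter, let $0\le\eta<\eta_N$. Choose a cover with $\operatorname{sep}(\mathcal V)>\eta$ and a width $0<h<\operatorname{sep}(\mathcal V)-\eta$. Set

$$W_s:=\{p\in K:d(p,V_s)\le h\},\qquad C_s:=\mathcal R(W_s),\qquad\Phi(s,Y):=\operatorname*{argmin}_{p\in\mathcal Q(Y)}d(p,W_s),\tag{7}$$

and let $P_s(Y)$ be the quaternion of $Y$ in $W_s$. Let $\Gamma_s(p)$ be the set of modes $s'$ that satisfy at least one of

$$p\in V_{s'}\quad\text{and}\quad d(p,V_s)\ge h,\tag{8a}$$

$$-p\in V_{s'}\quad\text{and}\quad\ell(p)\le-\gamma.\tag{8b}$$

Rule (8a) changes the region and keeps the triplet. Rule (8b) passes to the shadow triplet. The jump map is

$$G_s(Y):=\bigcup_{p\in\Phi(s,Y)}\Gamma_s(p).\tag{9}$$

**Lemma 2.** *The data (7)–(9) define an $N$-mode lifter with the following properties.*

1. *$\max\{d(p,W_s),d(-p,W_s)\}>\eta$ for all $p\in B$, and $d(W_s,-W_s)>\eta$.*
2. *If $Y=\mathcal R(p)$ and $d(p,W_s)\le\eta$, then $G_s(Y)=\Gamma_s(p)$. Moreover, $Y\in C_s$ if and only if $p\in W_s$, and in that case $P_s(Y)=p$.*
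3. *$C_s$ is closed, $P_s$ is continuous, and $G_s$ has closed graph. Every jump lands in the flow set. At a fixed reading, at most two jumps occur in a row.*

*Proof.* See Appendix II. ∎

## V. Equivalence of Stability Results in the Covering and Base Spaces

Let $\xi=(\omega,\rho)\in\Xi:=\mathbb R^3\times\Lambda$, where $\Lambda$ is a closed subset of a Euclidean space and $\rho$ collects all further states. The angular velocity dynamics and the controller are described by arbitrary *loop data*

$$\dot\xi\in F(R,y,\xi,w)\ \text{ if }(y,\xi)\in C,\qquad\xi^+\in G(y,\xi)\ \text{ if }(y,\xi)\in D.\tag{10}$$

The controllers of [1] have $D=\emptyset$ and no flow constraint. In the systems below, a state that is not mentioned stays constant.

The **base-space system $\mathcal H_1$** has state $x=(R,s,\xi)$.

- If $Y\in C_s$, it may flow or jump by (10) with $y=\vartheta(P_s(Y))$. During flows $\dot R=R[\omega]_\times$.
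- It may make a lifter jump $s^+\in G_s(Y)$.

The **covering-space system $\mathcal H_2$** has state $z=(q,\xi)$ and measured quaternion $p=q\otimes n$.

- If $p\in K$, it may flow or jump by (10) with $y=\vartheta(p)$ and $R=\mathcal R(q)$. During flows $\dot q=\frac12q\otimes(0,\omega)$.
- If $\ell(p)\le-\gamma$, it may make the *shadow jump* $q^+=-q$.

For $n\equiv\mathbf 1$ and the controllers of [1], this is the MRP system of that paper. With noise, it models an ideal sensor that perturbs the attitude but never confuses the two triplets.

For the lifter (7)–(9), the two systems are compared through an **auxiliary system $\mathcal H_0$**. Its state is $(q,s,\xi)$, again with $p=q\otimes n$.

- If $p\in W_s$, it may flow or jump by (10) as $\mathcal H_2$ does.
- If (8a) holds, it may make the *silent jump* $s^+=s'$.
- If (8b) holds, it may make the shadow jump $(q^+,s^+)=(-q,s')$.

Only solutions of $\mathcal H_0$ with $p\in\Phi(s,\mathcal R(p))$ at $(0,0)$ are admitted. Each gives an arc $x=(\mathcal R(q),s,\xi)$ and, after its silent jumps are deleted, an arc $z=(q,\xi)$. Call $(x,z)$ a *matched pair*. The point $(t,j)$ of $x$ corresponds to the point $(t,k)$ of $z$, where $k$ counts the non-silent jumps among the first $j$.

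**Lemma 3.** *Let $|n|_\infty\le\eta$ and $\nu:=|n|_\infty/2$.*

1. *In a matched pair, $x$ solves $\mathcal H_1$ and $z$ solves $\mathcal H_2$, and the controller receives the same $y$ in both. Furthermore,*
$$d(q,W_s)\le\nu\quad\text{at every }(t,j)\ne(0,0).\tag{11}$$
2. *Every solution of $\mathcal H_1$ belongs to a matched pair. A solution of $\mathcal H_2$ belongs to a matched pair with initial mode $s$ whenever $p\in\Phi(s,\mathcal R(p))$ at $(0,0)$.*
3. *In a matched pair, if $x$ is maximal, then so is $z$.*
4. *If $n\equiv\mathbf 1$, then*
$$0\le j-k\le1+\frac1{2h}\int_0^t\|\omega\|\,dt'.\tag{12}$$

*Proof.* See Appendix III. ∎

By items 2 and 3, the lifter never ends a solution prematurely: completeness of maximal solutions passes from $\mathcal H_2$ to $\mathcal H_1$.

Each system is measured in its own metric. For $\mathcal H_2$ it is $d(q,q')+\|\xi-\xi'\|$. For $\mathcal H_1$ it is $\frac12\angle(R,R')+\|\xi-\xi'\|$, plus $1$ if the modes differ.

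Put $r:=\frac15\min_sd(W_s,-W_s)$. For $\mathcal A_2\subset K\times\Xi$ and $\Omega\subset\mathbb S^3\times\Xi$, define

$$\begin{aligned}\mathcal A_1&:=\{(\mathcal R(v),s,\zeta):(v,\zeta)\in\mathcal A_2,\ d(v,W_s)\le r\},\\ \Omega^\sharp&:=\{(R,s,\xi):\Phi(s,R)\times\{\xi\}\subset\Omega\}.\end{aligned}\tag{13}$$

For the tetrahedral cover, $\mathcal A_2=\{\mathbf 1\}\times\mathcal A_\xi$ gives $\mathcal A_1=\{I\}\times\{1,2,3,4\}\times\mathcal A_\xi$.

**Theorem 1.** *Let $0\le\eta<\eta_N$, and let $\mathcal H_1$ use the lifter (7)–(9). The following hold for all loop data (10) and every nonempty closed $\mathcal A_2\subset K\times\Xi$.*

1. *$\mathcal A_2$ is ISS at level $\eta$ for $\mathcal H_2$ if and only if $\mathcal A_1$ is ISS at level $\eta$ for $\mathcal H_1$. The same is true of exponential ISS with any given rate $\lambda$, and $\kappa$ changes by a factor that depends only on the lifter.*
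2. *If $\mathcal A_2$ is compact, it is asymptotically stable if and only if $\mathcal A_1$ is. The basins satisfy $\mathcal B_1=\mathcal B_2^\sharp$. One basin is the whole state space if and only if the other is.*
3. *Let $\mathcal A_2$ be compact, let $\bar\omega$ be the maximum of $\|\omega\|$ on it, and let $\Omega$ be bounded. If $\mathcal A_2$ is exponentially stable on $\Omega$ with rate $\lambda$, then $\mathcal A_1$ is exponentially stable on $\Omega^\sharp$ with rate $\lambda/(1+\bar\omega/(2h))$.*
4. *Let $\mathcal A_2$ be compact, and suppose that $(-q,\xi)\in\Omega$ whenever $(q,\xi)\in\Omega$ and $d(q,K)>r$. If $\mathcal A_1$ is exponentially stable on $\Omega^\sharp$ with rate $\lambda$, then $\mathcal A_2$ is exponentially stable on $\Omega$ with rate $\lambda$.*

*Proof.* See Appendix IV. ∎

The condition on $\Omega$ in item 4 holds for the whole state space and for small neighborhoods of $\mathcal A_2$. It also holds for all balls around targets of the form $\{\mathbf 1\}\times\mathcal A_\xi$. In the setting of [1, Theorem 2] one has $\bar\omega=0$, so the rate is preserved both ways.

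The next theorem shows that no other lifter extends item 1 beyond $\eta_N$.

**Theorem 2.** *Let $0<\eta<\pi/2$. There are loop data with continuous $F,G$ and closed $C,D$, and a compact set $\mathcal A_2\subset K\times\Xi$, with the following properties.*

1. *$\mathcal A_2$ is exponentially ISS at level $\eta$ for $\mathcal H_2$.*
2. *For every $N$ with $\eta_N<\eta$ and every $N$-mode lifter, $\mathcal H_1$ has an unbounded solution with $|n|_\infty\le\eta$ and bounded $w$. In particular, no compact set is ISS at level $\eta$ for $\mathcal H_1$.*

*Proof.* See Appendix V. ∎

The controller in Theorem 2 is a rate damper with an extra state designed to react to lifting errors. Thus $\eta_N$ is the threshold for lifters that must serve every controller. A particular controller may tolerate more noise.

## VI. Application to Proportional-Derivative Attitude Control

### A. Problem Statement

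The aim is to regulate $(R,\omega)$ to $(I,0)$ from the noisy reading and the exact angular velocity. For this constant reference, the law of [1] is $\tau=-k_\vartheta y-k_\omega\omega-[J\omega]_\times\omega$ with $k_\vartheta,k_\omega>0$. With an additive torque disturbance, the loop data are $\xi=\omega$ and

$$J\dot\omega=-k_\vartheta y-k_\omega\omega+w.\tag{14}$$

### B. Robust Global Exponential Regulation with Four Modes

**Theorem 3.** *Let $0\le\eta<\min\{\eta_4,2\gamma\}$, and pair (14) with the lifter (7)–(9) built on the tetrahedral cover. There are $\kappa,\lambda,c>0$ such that every maximal solution with $|n|_\infty\le\eta$, from any initial state and mode, is defined for all $t\ge0$ and satisfies*

$$\angle(R,I)+\|\omega\|\le\kappa e^{-\lambda t}\big(\angle(R(0,0),I)+\|\omega(0,0)\|\big)+c\,(|n|_\infty+\|w\|_\infty).\tag{15}$$

*Proof.* See Appendix VI. ∎

The constants do not depend on the initial state. For $\delta=0.3$ one has $2\gamma\approx29.7^\circ$, so the whole range $\eta<\eta_4$ is covered. Applying (15) to the tails of a solution shows that $R\to I$ whenever $n\to\mathbf 1$ and $w\to0$.

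### C. Failure with Three Modes

**Theorem 4.** *Pair (14) with any lifter that has at most three modes, and let $w\equiv0$. There is a rotation $R^*$ with $\angle(R^*,I)\ge\pi-2\gamma$ and the following property. For every $\eta>0$ there are a noise with $|n|_\infty\le\eta$ and $n(t)\to\mathbf 1$, and a solution defined for all $t\ge0$, along which $R\to R^*$.*

*Proof.* See Appendix VII. ∎

## VII. Conclusion

The equivalence of stability between the MRP space and $\mathrm{SO}(3)$ holds with two bits of memory and extends to noisy loops. For the lifters of Definition 2, the covering constant $\eta_N$ separates the noise levels at which ISS transfers for all controllers from those, below $\pi/2$, at which it does not.

The boundary case $\eta=\eta_N$ and the exact values of $\eta_N$ for $N\ge5$ are not settled here. The lower bounds do not cover mechanisms that also use the angular velocity or a continuously evolving memory.

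## Appendix I. Proof of Lemma 1

Fix $\eta>0$. Say that $v,v'\in K$ *conflict* if some $p\in B$ satisfies $d(v,p)\le\eta$ and $d(v',-p)\le\eta$. By compactness, $\operatorname{sep}(\mathcal V)>\eta$ exactly when no $V_s$ contains a conflicting pair.

In that case, take $0<\varepsilon<\operatorname{sep}(\mathcal V)-\eta$ and normalize the functions $\max\{0,\varepsilon-d(\cdot,V_s)\}$ to have sum one. This gives a continuous map $f$ from $K$ to the simplex $\Delta^{N-1}$ such that

$$f_s(v)f_s(v')=0\ \text{ for all }s,\quad\text{whenever }v\text{ and }v'\text{ conflict}.\tag{16}$$

**Item 1.** Antipodal points of the equator $\{\ell=0\}\cong\mathbb S^2$ conflict, so $f(v)\ne f(-v)$ there. For $N\le3$ the simplex lies in a plane, which contradicts the Borsuk–Ulam theorem. Hence no cover has positive separation.

**Item 2.** Let $0<\eta<\pi/2-\gamma$. Denote the two terms on the left of (6) by $a$ and $b$, and the right side by $\theta_0$. On this interval $a+b$ increases continuously from $0$ to more than $\pi/2$. So (6) has a unique root $\eta^*$.

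If two points have latitudes $\ell,\ell'$ and their axes form an angle $\phi$, then their distance $d$ satisfies

$$\cos d=\sin\ell\sin\ell'+\cos\ell\cos\ell'\cos\phi,\tag{17}$$

$$\sin^2\frac d2=\sin^2\frac{\ell-\ell'}2+\cos\ell\cos\ell'\sin^2\frac\phi2.\tag{18}$$

*Axes of conflicting points.* Let $p\in B$ have latitude $\ell$, and let $d(p,v)\le\eta$. Then $v$ is not a pole. Also $\phi<\pi/2$, since otherwise (17) gives $\cos d\le\sin\gamma<\cos\eta$. The Cauchy–Schwarz inequality in (17) gives $\cos^2d\le1-\cos^2\ell\sin^2\phi$, and hence $\phi\le a$.

If in addition $\ell\ge0$ and $\ell(v)\le\gamma$, then $\phi\le b$. For $v\in B$ this follows from (18). For $\ell(v)<-\gamma$, (17) gives $\cos\eta\le\cos\phi$, so $\phi\le\eta\le b$.

Now let $v,v'$ conflict through $p$. After exchanging them and negating $p$ if necessary, $\ell(p)\ge0$. Since $\ell(-v')\le\gamma$, the two bounds show that the axes of $v$ and $-v'$ are within $a+b$ of each other. Thus the axes of $v$ and $v'$ form an angle of at least $\pi-a-b$.

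*The tetrahedral cover.* Each $\Sigma_s$ is congruent to
$$\Sigma=\{u\in\mathbb S^2:u_1+u_2\ge0,\ u_1+u_3\ge0,\ u_2+u_3\ge0\},$$
which lies in an open hemisphere. Let $u,u'$ be a farthest pair in $\Sigma$.

Suppose that neither is a vertex. Then each is interior to a great-circle arc in $\Sigma$. By stationarity, the unit tangents of these arcs are orthogonal to both $u$ and $u'$, so they may be taken opposite to each other. Moving both points by a small angle $\theta$ changes $u^\top u'$ to $u^\top u'\cos^2\theta-\sin^2\theta$, which is smaller. This is a contradiction.

So one of the points is a vertex, say $u=(-1,1,1)/\sqrt3$, and then $u^\top u'\ge-u_1'/\sqrt3\ge-1/\sqrt3$. The diameter of $\Sigma$ is therefore at most $\pi-\theta_0$. For $\eta<\eta^*$ this is less than $\pi-a-b$, so no member of the cover contains a conflicting pair. Its separation is thus at least $\eta^*$.

*Optimality.* Suppose that a four-set cover has separation greater than $\eta=\eta^*$, and let $f$ be as in (16). Define $\ell^*\in(\gamma,\pi/2)$ by $\sin\ell^*=\sin\gamma/\cos\eta$. Then
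$$\cos\ell^*\cos\gamma\cos a=\frac{\cos^2\eta-\sin^2\gamma}{\cos\eta}.$$
By (17), points of latitudes $\ell^*$ and $\gamma$ are within $\eta$ of each other if their axes are within $a$. By (18), two points of latitude $\gamma$ are within $\eta$ if their axes are within $b$. Choosing $p$ at latitude $\gamma$ with an intermediate axis gives the following statement.

> (∗) A point with latitude $\ell^*$ and axis $u$ conflicts with the point with latitude $-\gamma$ and axis $-m$ whenever the angle between $u$ and $m$ is at most $a+b=\theta_0$.

Every point of the layer $0\le\ell\le\ell^*$ is within $\eta$ of some $p\in B$, so it conflicts with $-p$. By (16), $f$ maps the layer into $\partial\Delta^3$. Identify this boundary radially with $\mathbb S^2$.

On the equator $f(v)\ne f(-v)$. Normalizing $f(v)-\theta f(-v)$ for $0\le\theta\le1$ therefore deforms $f$ into an odd map. So $f$ has odd degree on the equator and, by homotopy through the layer, on the sphere of latitude $\ell^*$. In particular, it maps that sphere onto $\partial\Delta^3$.

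It follows that there are points $v_1,\dots,v_4$ of latitude $\ell^*$ with $f_s(v_i)>0$ for all $s\ne i$. Since the squared norm of the sum of their axes is nonnegative, two of the axes have inner product at least $-1/3=\cos2\theta_0$. Let $m$ be the spherical midpoint of these two axes. By (∗), the point with latitude $-\gamma$ and axis $-m$ conflicts with two of the $v_i$. By (16), all four $f_s$ vanish there, which is impossible. Hence $\eta_4=\eta^*$.

**Item 3.** For an absolute constant $c_2$, the set $K$ has a closed cover by $N$ sets of diameter at most $2c_2N^{-1/3}$. The inequality $\pi\le d(p,V_s)+\operatorname{diam}V_s+d(-p,V_s)$ then gives $\eta_N\ge\pi/2-c_2N^{-1/3}$.

Conversely, $K$ contains a hemisphere. By comparing volumes, every $N$-set cover has a member containing points $v,v'$ with $\|v-v'\|\ge2c_1N^{-1/3}$, for an absolute constant $c_1$. Take a unit vector $p'\in\mathbb R^4$ orthogonal to $v$, $v'$ and $\mathbf 1$, and put
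$$p=\frac{v-v'}{\|v-v'\|}\sin\gamma+p'\cos\gamma.$$
Then $p\in B$ and $p^\top v=-p^\top v'=\frac12\|v-v'\|\sin\gamma$. Hence $\operatorname{sep}(\mathcal V)\le\pi/2-c_1N^{-1/3}\sin\gamma$. ∎

## Appendix II. Proof of Lemma 2

**Item 1.** The first inequality follows from $d(p,W_s)\ge d(p,V_s)-h$.

A shortest geodesic from $W_s$ to $-W_s$ starts at latitude at least $-\gamma$ and ends at latitude at most $\gamma$. It therefore contains a point $p\in B$. If its length were at most $\eta$, this point would violate the first inequality. In particular, $\mathcal R$ is injective on $W_s$, so $P_s$ is well defined.

**Item 2.** By item 1, $d(p,W_s)\le\eta$ implies $-p\notin W_s$. This gives the claims on $C_s$ and $P_s$.

The claim on $G_s$ is immediate if $\Phi(s,Y)=\{p\}$. Otherwise $d(-p,W_s)\le\eta$ as well. Item 1 then shows that $p\notin B$ and that neither $p$ nor $-p$ lies in $W_s$. Let $v\in\{p,-p\}$ have latitude greater than $\gamma$. Then $d(v,V_s)>h$ and $-v\notin K$. So only (8a) applies at $v$, only (8b) applies at $-v$, and
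$$\Gamma_s(v)=\Gamma_s(-v)=\{s':v\in V_{s'}\}.$$
Thus $G_s(Y)=\Gamma_s(p)$ in this case too.

**Item 3.** The set $W_s$ is compact, so $C_s$ is closed and $P_s$ is continuous. The conditions $p\in\Phi(s,\mathcal R(p))$, (8a) and (8b) are closed conditions on $p\in\mathbb S^3$. Hence $G_s$ has closed graph.

After a jump to $s'$, a quaternion of $Y$ lies in $V_{s'}$, so $Y\in C_{s'}$. By item 2, a further jump can use only (8b). After such a jump, the quaternion in the new region has latitude at least $\gamma$, and neither rule applies.

Finally, if $Y\notin C_s$, then any $p\in\Phi(s,Y)$ lies in $K\setminus W_s$ or outside $K$. One of the two rules applies, so the last requirement of Definition 2 holds. ∎

## Appendix III. Proof of Lemma 3

Throughout, $d(p,q)\le\nu\le\eta/2$.

**Item 1.** In $\mathcal H_0$ one has $p\in W_s$ after every jump and almost everywhere during flows. Since $q$ is continuous during flows, (11) follows.

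Consequently $d(p,W_s)\le\eta$ at every $(t,j)\ne(0,0)$. By Lemma 2.2, each flow or jump of $\mathcal H_0$ projects to one of $\mathcal H_1$ with the same $y$. For a lifter jump at $(0,0)$, this follows instead from (9) and the initial condition. Since $W_s\subset K$ and silent jumps do not change $(q,\xi)$, the arc $z$ solves $\mathcal H_2$.

**Item 2, starting from $x$.** If $x$ begins with a lifter jump, let $p(0,0)$ be an element of $\Phi(s,Y)$ that generates this jump in (9). Otherwise take any element of $\Phi(s,Y)$. This determines $q(0,0)=p(0,0)\otimes n(0)^{-1}$.

If $x$ begins with a flow or a controller jump, then $Y(0)\in C_s$. For a flow, this uses the right-continuity of $Y$ and the closedness of $C_s$. Thus $d(q,W_s)\le\nu$ holds initially, or else just after an initial lifter jump.

Proceed by induction over the flows and jumps of $x$. Along a flow, continue $q$ as the continuous lift of $R$. Since $Y\in C_s$ almost everywhere, $q$ remains in the union of the closed $\nu$-neighborhoods of $W_s$ and $-W_s$. These are disjoint by Lemma 2.1, so $q$ remains in the first. Lemma 2.2 then gives $P_s(Y)=p\in W_s$ whenever $Y\in C_s$. The flow is therefore a flow of $\mathcal H_0$.

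The same lemma handles controller jumps. It also shows that every lifter jump satisfies (8a) or (8b) for the current $p$. Update $q$ by a rule that applies. Afterwards $p\in V_{s^+}$, so $d(q,W_s)\le\nu$ holds again for the new mode.

**Item 2, starting from $z$.** Construct the mode along $z$ by two rules. At a shadow jump, select a mode by (8b). Whenever $p\in K$ and $d(p,V_s)\ge h$, first insert a silent jump by (8a).

On a flow interval of $z$, right-continuity gives $p\in K$ at all times except possibly the right endpoint. It also shows that, if $d(p,V_s)\ge h$ ever occurs there, it occurs at a first time. The rules therefore keep $p\in W_s$ during flows and at controller jumps.

In any solution of $\mathcal H_0$, the point $p$ moves a distance of at least $h$ between a silent jump and the latest preceding silent or shadow jump. Since $p$ has left limits, each compact part of the domain of $z$ carries only finitely many silent jumps. The construction thus covers the whole domain.

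**Item 3.** Suppose that $z$ has a proper extension. Then its domain lies in a compact part of the larger domain, so the underlying solution of $\mathcal H_0$ has finitely many silent jumps. The preceding construction continues that solution along the extension. By item 1, $x$ is not maximal.

**Item 4.** Now $p=q$, which has speed $\|\omega\|/2$. Each silent jump after the first requires a further path of length at least $h$. ∎

## Appendix IV. Proof of Theorem 1

Write $|x|$ and $|z|$ for the distances to $\mathcal A_1$ and $\mathcal A_2$. Put $L_0:=\pi/r$ and $L:=L_0+1$. Since $r\le\pi/5$, one has $L_0\ge1+1/r$.

**Comparison of distances.** The basic inequalities are

$$|(p,\xi)|\le L_0|(\mathcal R(p),s,\xi)|\quad\text{if }p\in\Phi(s,\mathcal R(p)),\tag{19}$$

$$|(\mathcal R(p),s,\xi)|\le L_0|(p,\xi)|\quad\text{if }p\in W_s.\tag{20}$$

For (19), take a point $(\mathcal R(v),s',\zeta)\in\mathcal A_1$, written as in (13). Suppose that $s'=s$ and that some $p'\in\{p,-p\}$ has $d(p',v)\le r$. Then $d(p',W_s)\le2r$ and $d(-p',W_s)\ge3r$, so $p'=p$. The distance from $(p,\xi)$ to $(v,\zeta)$ then equals the corresponding base-space distance. In every other case, the base-space distance is at least $r+\|\xi-\zeta\|$, while the covering-space distance is at most $\pi+\|\xi-\zeta\|$. This proves (19).

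For (20), take $(v,\zeta)\in\mathcal A_2$. If $d(p,v)\le r$, then $(\mathcal R(v),s,\zeta)\in\mathcal A_1$, and the two distances agree. Otherwise use a mode $s'$ with $v\in W_{s'}$. Changing the mode adds at most $1\le d(p,v)/r$ to the distance. This proves (20).

Both distance functions are 1-Lipschitz in the quaternion. Apply (19) and (20) at a point of $W_s$ nearest to $q$, and use (11). At $(0,0)$, apply (19) at $p$ instead. Every matched pair then satisfies

$$\begin{aligned}|z(t,k)|&\le L(|x(t,j)|+\nu)&&\text{for all }(t,j),\\|x(t,j)|&\le L(|z(t,k)|+\nu)&&\text{for }(t,j)\ne(0,0).\end{aligned}\tag{21}$$

Denote initial states by $x_0$ and $z_0$. Call a solution $z$ *near* if $d(p,K)\le r$ at $(0,0)$. For such a solution, choose $s$ with $d(p,W_s)=d(p,K)$. Then $\Phi(s,\mathcal R(p))=\{p\}$, so $z$ has a match with initial mode $s$. Moreover $d(q,W_s)\le|z_0|+2\nu$, and (20) at the nearest point of $W_s$ yields

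$$|x_0|\le2L(|z_0|+\nu).\tag{22}$$

If $z$ is not near, then $|z_0|+\nu>r$. Unless $z$ consists of a single point, it begins with a shadow jump. The remainder is near, and

$$|z(0,1)|\le|z_0|+\pi\le L(|z_0|+\nu).\tag{23}$$

**Item 1.** One may assume $\beta(c,0)\ge c$, which takes care of the point $(0,0)$. Let $\iota:=|n|_\infty+\|w\|_\infty$, so that $\nu\le\iota$.

If (4) holds for $\mathcal H_2$, then Lemma 3 and (21) give, for every solution of $\mathcal H_1$,
$$|x(t,j)|\le L\beta(L|x_0|+L\iota,\,t)+L\alpha(\iota)+L\iota.$$
If (4) holds for $\mathcal H_1$, then (21)–(23) give, for every solution of $\mathcal H_2$,
$$|z(t,k)|\le L\beta(2L^2|z_0|+4L^2\iota,\,t)+L\alpha(\iota)+L\iota.$$
The inequality $\beta(c+c',t)\le\beta(2c,t)+\beta(2c',0)$ brings both bounds to the form (4). In the exponential case $\beta$ is linear in its first argument. The gain then stays linear, the rate is unchanged, and $\kappa$ is multiplied by at most $2L^3$.

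**Item 2.** Here $\nu=0$. Solutions with $|z_0|\le r$ are near, so (21) and (22) transfer Lyapunov stability in both directions.

In a matched pair, $x$ is bounded if and only if $z$ is. In that case (12) gives $k\le j\le k+1+ct$ for some $c$. Hence one solution is complete if and only if the other is. By (21), one then converges if and only if the other does.

By Lemma 3.2, the matches of the solutions from $(R,s,\xi)$ are exactly the solutions from $\Phi(s,R)\times\{\xi\}$. Therefore $\mathcal B_1=\mathcal B_2^\sharp$. By (19) and (22), one basin is a neighborhood of its target if and only if the other is.

If $\mathcal B_2$ is the whole space, so is $\mathcal B_2^\sharp$. If $\mathcal B_1$ is the whole space, then $K\times\Xi\subset\mathcal B_2$. Every other state can only jump into $K\times\Xi$, so it lies in $\mathcal B_2$ as well.

**Item 3.** A solution from $\Omega^\sharp$ has a match from $\Omega$. Along it, $\|\omega\|\le\bar\omega+\kappa e^{-\lambda t}|z_0|$. By (12),
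$$t+j\le\Big(1+\frac{\bar\omega}{2h}\Big)(t+k)+M,\qquad M:=1+\frac{\kappa\sup_{z\in\Omega}|z|}{2h\lambda}.$$
With $\lambda':=\lambda/(1+\bar\omega/(2h))$, (21) gives
$$|x(t,j)|\le L^2\kappa e^{\lambda'M}e^{-\lambda'(t+j)}|x_0|.$$

**Item 4.** A near solution from $\Omega$ has a match from $\Omega^\sharp$ that satisfies (22). Since $k\le j$,
$$|z(t,k)|\le2L^2\kappa e^{-\lambda(t+k)}|z_0|.$$
Any other nontrivial solution from $\Omega$ becomes near after one jump, and by assumption it is then still in $\Omega$. By (23), this costs a further factor $Le^\lambda$. ∎

## Appendix V. Proof of Theorem 2

**The controller.** Let $\xi=(\omega,\hat p,\varrho)\in\mathbb R^3\times\mathbb S^3\times\mathbb R$, and let $p$ denote the quaternion with $\vartheta(p)=y$. Put $h_0:=(\pi-2\eta)/4$ and
$$\psi(p,\hat p):=\max\{0,\gamma-|\ell(p)|\}\cdot\max\{0,d(p,\hat p)-\eta-h_0\}.$$
The loop data are
$$\begin{aligned}&\dot\omega=-\omega+w,&&\dot{\hat p}=0,&&\dot\varrho=-\varrho&&\text{if }d(p,\hat p)\le h_0,\\&\omega^+=\omega,&&\hat p^+=p,&&\varrho^+=(1+\psi)\varrho&&\text{if }d(p,\hat p)\ge h_0.\end{aligned}$$
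The first equation is (2) with $\tau=-J\omega-[J\omega]_\times\omega$ and the disturbance torque $Jw$. Let $\mathcal A_2:=K\times\{0\}\times\mathbb S^3\times\{0\}$.

**Item 1.** Consider a controller jump of $\mathcal H_2$ at a point other than $(0,0)$. It cannot directly follow another controller jump, since then $\hat p=p$. If it directly follows a shadow jump, then $\ell(p)\ge\gamma$. If it directly follows a flow, then $d(p,\hat p)\le h_0+\eta$, because a discontinuity of $n$ moves $p$ by at most $\eta$. In both cases $\psi=0$.

Hence, at all points other than $(0,0)$,
$$|\varrho|\le(1+\pi\gamma)e^{-t}|\varrho(0,0)|,\qquad\|\omega\|\le e^{-t}\|\omega(0,0)\|+\|w\|_\infty,\qquad d(q,K)\le|n|_\infty/2.$$
These bounds give exponential ISS.

**Item 2.** Take an $N$-mode lifter with $\eta_N<\eta$. For each $(s,Y)$, fix a mode $\mu(s,Y)$ that can be reached from $s$ by jumps at the reading $Y$ and whose flow set contains $Y$. Under a piecewise constant reading, the lifter can pass to $\mu(s,Y)$ at each change and flow in between.

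A *configuration* is a pair $(s,v)$ with $v\in P_s(C_s)$. A *step* from it selects $p$ with $d(v,p)\le\eta$ and presents the reading $Y=\mathcal R(p)$. It leads to $(s',P_{s'}(Y))$, where $s'=\mu(s,Y)$. The step is an *error* if $|\ell(p)|<\gamma$ and the new output is $-p$.

*An error is reachable from every configuration $(s_0,\mathbf 1)$.* Suppose not. Let $V_s$ be the closure of the set of $v$ for which $(s,v)$ is reachable.

Take any $v$ with $\ell(v)>-\gamma$ and $\ell(v)\ne\gamma$. Walk from $\mathbf 1$ to $v$ along a meridian, in steps that avoid the latitude $\gamma$. Each step outputs the selected point $p$. Above the band this holds because $-p\notin K$, and inside the band it holds because there are no errors. Such points $v$ are dense in $K$, so the $V_s$ cover $K$.

Replace any empty member by a copy of a nonempty one. The separation of this cover is at most $\eta_N<\eta$. So there are reachable configurations $(s,v)$ and $(s,v')$, and a point $p\in B$, with
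$$d(v,p)<\eta,\qquad d(v',-p)<\eta.$$
After a small perturbation of $p$, also $|\ell(p)|<\gamma$. The step from $(s,v)$ to $p$ and the step from $(s,v')$ to $-p$ present the same reading in the same mode. They produce the same output, so one of them is an error. This is a contradiction.

*A periodic input.* By (1), any chain of rotations with consecutive angles at most $2\eta$ can be realized by steps. From every configuration, finitely many steps therefore lead to the reading $I$, where the output must be $\mathbf 1$. Thus each configuration $(s,\mathbf 1)$ leads, through an error, to some $(s',\mathbf 1)$.

Since there are finitely many modes, these excursions contain a cycle. The cycle gives a periodic sequence of readings $Y_i$ with $\angle(Y_i,Y_{i+1})\le2\eta$ and at least one error per period. Hold the readings for equal times, with a total period $t_p$ to be chosen.

Let $M_i$ be the geodesic midpoint of $Y_i$ and $Y_{i+1}$. While $Y_i$ is held, move the true attitude from $M_{i-1}$ to $Y_i$ and then to $M_i$. Use geodesics, traversed smoothly and at rest near their endpoints. Then $\angle(R,Y)\le\eta$, so the readings arise from an admissible noise of level at most $\eta$. The motion is produced by $w=\dot\omega+\omega$, which is continuous and periodic, hence bounded.

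*Divergence.* At each change of reading, let the lifter settle and then let the controller jump if it can. Just before the error, $\hat p$ is within $h_0$ of the output $v$. The new output $-p$ therefore satisfies $d(-p,\hat p)\ge\pi-\eta-h_0$. The controller jumps, with
$$\psi\ge\psi_0:=2h_0(\gamma-|\ell(p)|)>0.$$
The number $\psi_0$ does not depend on $t_p$. Choose $t_p<\ln(1+\psi_0)$ and $\varrho(0,0)=1$. In each period $\varrho$ is multiplied by at least $(1+\psi_0)e^{-t_p}>1$, so it is unbounded. ∎

## Appendix VI. Proof of Theorem 3

By Theorem 1 and Lemma 3, it suffices to prove two facts about $\mathcal H_2$. The set $\{(\mathbf 1,0)\}$ is exponentially ISS at level $\eta$, and maximal solutions are defined for all $t\ge0$. Below, $c$ denotes constants that depend only on $J,k_\vartheta,k_\omega,\delta,\eta$.

Except possibly at $(0,0)$, the quaternion $q$ lies in $K':=\{\ell\ge-\gamma-\eta/2\}$. A nontrivial solution starting outside $K'$ begins with a shadow jump, which decreases $d(q,\mathbf 1)$. So assume that $q\in K'$ throughout.

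Since $\eta<\pi/2-\gamma$, the compact set $K'$ avoids $-\mathbf 1$. Hence $\vartheta:=\vartheta(q)$ is bounded, its norm is comparable to $d(q,\mathbf 1)$, and $\|y-\vartheta\|\le c|n|_\infty$ during flows. Equation (14) becomes
$$J\dot\omega=-k_\vartheta\vartheta-k_\omega\omega+\tilde w,\qquad\|\tilde w\|\le c(|n|_\infty+\|w\|_\infty).$$

As in [1, proof of Theorem 3], use a logarithmic potential with a saturated cross term:
$$U:=2k_\vartheta\ln(1+\|\vartheta\|^2)+\tfrac12\omega^\top J\omega+\varepsilon\,\vartheta^\top g(\omega),\qquad g(\omega):=\frac{J\omega}{\sqrt{1+\|\omega\|^2}}.$$
During flows, the first two terms have derivative $-k_\omega\|\omega\|^2+\omega^\top\tilde w$. Both $\|g(\omega)\|$ and $\|Dg(\omega)-J\|$ are at most $c\min\{1,\|\omega\|\}$, and $\|\dot\vartheta\|\le c\|\omega\|$. Therefore
$$\begin{aligned}\frac{d}{dt}\,\vartheta^\top g&\le-k_\vartheta\|\vartheta\|^2+c\|\omega\|^2+c\|\vartheta\|(\|\omega\|+\|\tilde w\|)\\&\le-\tfrac12k_\vartheta\|\vartheta\|^2+c\|\omega\|^2+c\|\tilde w\|^2.\end{aligned}$$
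For small $\varepsilon>0$, the function $U$ is comparable to $\|\vartheta\|^2+\|\omega\|^2$, and $\dot U\le-2\lambda U+c\|\tilde w\|^2$ for some $\lambda>0$.

At a shadow jump, $\ell(q)\le-\gamma+\eta/2<0$. Thus $\|\vartheta\|\ge c_0$ for a constant $c_0>1$, and
$$U^+-U\le-4k_\vartheta\ln c_0+\varepsilon c\le0$$
for small $\varepsilon$. Integrating the flow inequality gives exponential ISS.

Finally, solutions are bounded. They can flow when $\ell(p)>-\gamma$ and can jump otherwise. Between consecutive shadow jumps, $p$ moves a distance of at least $2\gamma$. Since $\omega$ is bounded and $n$ has left limits, these jumps cannot accumulate. Maximal solutions are therefore defined for all $t\ge0$. ∎

## Appendix VII. Proof of Theorem 4

Run the lifter on piecewise constant readings, using a selection $\mu$ as in Appendix V.

**A rotation at which either sign can be forced.** For each mode $s$, let $O_s$ be the set of $p\in\mathbb S^3$ with the following property. For some open ball $E$ centered at $p$ with radius below $\pi/2$, every finite sequence of readings in $\mathcal R(E)$, presented from mode $s$, produces only outputs in $E$.

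Since $E\cap(-E)=\emptyset$, every ball inside $E$ inherits this property. So $O_s$ is open. It contains no antipodal pair, because the single reading $\mathcal R(p)$ produces only one output from mode $s$.

Apply the Borsuk–Ulam theorem to the at most three functions $d(\cdot,\mathbb S^3\setminus O_s)$. Each takes equal values at some common pair $\pm p^*$. These values cannot be positive, so neither $p^*$ nor $-p^*$ lies in any $O_s$.

Put $R^*:=\mathcal R(p^*)$. For every mode, every small $\varepsilon>0$ and either sign, there is then a finite sequence of readings within angle $2\varepsilon$ of $R^*$ whose last output is within $\varepsilon$ of $\pm p^*$.

Outputs lie in the closed set $K$, so $p^*\in B$ and $\angle(R^*,I)\ge\pi-2\gamma$. The vectors $\vartheta_\pm:=\vartheta(\pm p^*)$ are nonzero and point in opposite directions.

**The readings.** Fix a small $\varepsilon>0$ and put $\varepsilon_i:=2^{-i}\varepsilon$ for $i\ge0$. Divide $[i,i+1)$ into finitely many cycles, each made of two slots. Let $\bar y$ equal $\vartheta_+$ on the first slot and $\vartheta_-$ on the second, with lengths chosen so that $\bar y$ has zero integral over each cycle. Make the cycles short enough that $Z(t):=\int_0^t\bar y$ satisfies $\|Z\|\le\varepsilon_i$ on $[i,i+1)$.

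During the first fraction $\varepsilon_i$ of each slot, present a sequence that forces the required sign with accuracy $\varepsilon_i$ from the current mode. Hold its last reading for the rest of the slot. The reading $Y$ is piecewise constant, stays within angle $2\varepsilon$ of $R^*$, and tends to $R^*$. Since $\vartheta$ is bounded and Lipschitz on $K$,
$$\|y-\bar y\|_{L^1}+\|Z\|_{L^1}\le c\varepsilon,$$
with $c$ independent of $\varepsilon$.

**The motion.** Solve (14) with $\omega(0)=0$ and $w\equiv0$. The solution is the convolution $\omega=H*y$, where $H(t)=-k_\vartheta e^{-k_\omega J^{-1}t}J^{-1}$. Integration by parts gives
$$\omega=H*(y-\bar y)+H(0)Z+\dot H*Z.$$
Both $H$ and $\dot H$ are integrable, so $\|\omega\|_{L^1}\le c'\varepsilon$ with $c'$ independent of $\varepsilon$.

The solution of $\dot\Psi=\Psi[\omega]_\times$ with $\Psi(0)=I$ therefore has length at most $c'\varepsilon$ and a limit $\Psi_\infty$. Put $R(t):=R^*\Psi_\infty^{-1}\Psi(t)$. Then $\dot R=R[\omega]_\times$ and $R\to R^*$. Moreover $\angle(R,Y)\le(c'+2)\varepsilon$ and $\angle(R,Y)\to0$.

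Let $n$ be the quaternion of $R^\top Y$ nearest to $\mathbf 1$. For small $\varepsilon$, this is an admissible noise with $|n|_\infty\le\eta$ and $n(t)\to\mathbf 1$, and the constructed arc solves $\mathcal H_1$. ∎

## References

[1] L. Martins, C. Cardeira, and P. Oliveira, "Hybrid path-lifting algorithm and equivalence of stability results for MRP-based control strategies," arXiv:2302.01983, 2023.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, pp. 63–70, 2000.

[3] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "On path-lifting mechanisms and unwinding in quaternion-based attitude control," *IEEE Transactions on Automatic Control*, vol. 58, pp. 1179–1191, 2013.

[4] L. Martins, C. Cardeira, and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069, 2026.

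[5] S. Xiang and H. Li, "Revisiting the continuity of rotation representations in neural networks," arXiv:2006.06234, 2020.

[6] H. Hadwiger, "Von der Zerlegung der Kugel in kleinere Teile," *Gazeta de Matemática*, vol. 15, 1954.

[7] S. Berkane and A. Tayebi, "Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization," arXiv:1502.07386, 2015.

[8] H. Schaub and J. L. Junkins, *Analytical Mechanics of Space Systems*, 2nd ed. AIAA, 2009.

[9] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.

[10] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[11] W. P. M. H. Heemels, R. Postoyan, P. Bernard, K. J. A. Scheres, and R. G. Sanfelice, "Solution concepts and existence results for hybrid systems with continuous-time inputs," arXiv:2601.11205, 2026.
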